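# Moving-Target Search in Stochastic State Spaces: What a Speed Advantage Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving-Target Search (MTS) rests on the principle that a slightly faster pursuer catches its target in polynomial time. The known proofs assume deterministic actions. We determine what becomes of this principle when both agents move in the same stochastic space of $n$ states, observe each other, and the target must skip an evenly spaced fraction $\varepsilon$ of its moves. (1) Over spaces in which any state can be reached from any other in at most $n$ expected moves, the worst-case expected capture time is $n^{\Theta(\log n)}$ for every fixed $\varepsilon\in(0,1)$. Thus every constant speed advantage guarantees quasi-polynomial time, and none guarantees polynomial time. (2) If all moves are invertible and each can be made with failure probability at most a fixed $\rho\in(0,1/2)$, the worst case is $n^{\Theta(\varepsilon^{-1}\log\varepsilon^{-1})}$, for small $\varepsilon$ and $n\ge\varepsilon^{-4}$. (3) For a known periodic skip schedule, a real-time algorithm that reads only local transition probabilities attains these bounds up to a factor polynomial in $n$ and the period. It may start from any nonnegative, polynomially bounded heuristic, admissible or not.

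## 1 INTRODUCTION

Real-time search interleaves shallow look-ahead with action, which suits it to problems whose goal does not stay in place. The Moving-Target Search algorithm of Ishida and Korf [10] catches an arbitrary target in an undirected graph, and it needs only polynomially many moves if the target skips a move periodically. Shimbo and Ishida [14] showed that completeness requires neither admissible nor nondecreasing estimates. Their proof also identifies the mechanism: each skipped move adds one unit to a bounded potential, and this unit is never lost.

The mechanism depends on deterministic actions. Shimbo and Ishida note, when discussing their convergence proof, that their technique does not cover stochastic state spaces. For a stationary goal, that case is handled by real-time dynamic programming [2]. For a moving goal, a more basic question comes first: is a speed advantage still enough?

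There is reason for doubt, even when both agents suffer exactly the same noise. A target that slips into an unintended corridor can keep running, whereas a pursuer that slips has to come back. To copy the target's trail for $\ell$ moves may require luck of probability exponentially small in $\ell$.

This paper answers the question with upper and lower bounds that match up to a constant factor in the exponent. It has three parts: (1) a quasi-polynomial bound for arbitrary stochastic spaces of polynomial diameter, together with a real-time algorithm that realizes it; (2) a bound that is polynomial for fixed $\varepsilon$, when moves are invertible and fail with probability bounded below $1/2$; and (3) state spaces in which no algorithm does essentially better. Table 1 gives an overview. There, $v=1/(1-\varepsilon)$ is the ratio of the two speeds, and the remaining terms are defined in Section 2.

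**Table 1.** Worst-case expected capture time in spaces with at most $n$ states

| Noise | State space | Capture time | Source |
|---|---|---|---|
| None | Any | $O(n/\varepsilon)$ | Following the trail |
| Slip $\rho$ | Invertible, within the planar grid | $O(n/\varepsilon)$ plus a term independent of $n$ | Corollary 1 |
| Slip $\rho$ | Invertible | $n^{\Theta(\varepsilon^{-1}\log\varepsilon^{-1})}$ † | Corollary 1, Theorem 5 |
| Slip $\rho$, or arbitrary | Diameter at most $n$ | $n^{\Theta(\log n/\log v)}$ ‡ | Theorems 1 and 4 |

Here $\rho\in(0,1/2)$ is fixed. † For small $\varepsilon$ and $n\ge\varepsilon^{-4}$. ‡ For large $n$ with $\max\{v,1/\varepsilon\}\le n^{1/8}$.

## 2 PRELIMINARIES

### 2.1 The stochastic MTS problem

A *problem solver* and a *target* move in one state space. In each *round*, the problem solver executes an action, and then the target either executes an action or skips. The outcome of each action is drawn with fresh randomness. The target is *caught* as soon as both agents occupy the same state.

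Both agents observe both positions. The target may use any strategy that depends on the past, and it may know the problem solver's algorithm.

### 2.2 State space and distances

A state space consists of a finite set $X$ of $n\ge2$ states, a finite nonempty action set $A(x)$ for each state, and transition probabilities $P(x'\mid x,a)$. We write $x\to x'$ if $x'\ne x$ and some action at $x$ has $x'$ as a possible outcome. The resulting graph is assumed to be strongly connected. Let $d(x,y)$ be its graph distance, and let
$$V(s)=\max_x|\{y: d(x,y)\le s\}|.$$

Let $h^\star(x,y)$ be the least expected number of moves needed to go from $x$ to a stationary goal $y$. It is attained by a stationary policy and satisfies Bellman's equation [3]. In particular, for all states $x,y,z$ and all $a\in A(x)$,
$$h^\star(x,z)\le 1+\sum_{x'}P(x'\mid x,a)\,h^\star(x',z),\qquad h^\star(x,z)\le h^\star(x,y)+h^\star(y,z). \tag{1}$$
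The *diameter* is $D=\max_{x,y}h^\star(x,y)$.

**Definition 1** A state space has *slip* $\rho$ if, whenever $x\to x'$, some action at $x$ leads to $x'$ with probability at least $1-\rho$. It is *invertible* if $x\to x'$ implies $x'\to x$.

The spaces of [10, 14] are invertible with slip $0$. The familiar gridworld in which a move veers sideways with probability $0.2$ is invertible with slip $0.2$.

### 2.3 Modeling the speed advantage

Fix a speed ratio $v>1$ and put $\varepsilon=1-1/v$. Round $t$ is *free* if $\lfloor t/v\rfloor>\lfloor (t-1)/v\rfloor$. In a free round the target may move or skip. Every other round is a *forced skip*. Among any $\ell$ consecutive rounds,
$$|\#\text{free rounds}-\ell/v|<1,\qquad |\#\text{forced skips}-\varepsilon\ell|<1. \tag{2}$$

**Definition 2** The *capture time* $\mathcal T$ of a state space is the infimum of the numbers $T$ with the following property: from any initial states and any starting round, a problem solver that knows the space can catch every target in at most $T$ expected rounds.

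**Remark 1** In [14] the target is only required to skip infinitely often. With noise, that requirement is too weak. Take the Petersen graph. For each ordered pair of distinct neighbors of a state, provide an action that leads to them with probabilities $1-\rho$ and $\rho$, where $0<\rho\le1/2$. Start the agents at distance two. Let the target move only when the problem solver is adjacent, using an action whose outcomes are its other two neighbors. Since the girth is five, the target is never caught, yet it skips with probability at least $\rho$ in every round. Some regularity such as (2) is therefore needed.

## 3 COMPLETENESS IN ARBITRARY STOCHASTIC STATE SPACES

We first bound $\mathcal T$ by a strategy that uses full knowledge of the space. We then show that a real-time algorithm inherits every such bound. When analyzing strategies, we let play continue after a capture, which can only overestimate the time needed.

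### 3.1 The retracing strategy

Copying each move of the target is too expensive. The strategy below copies only the endpoint of a long run. There are at most $n$ endpoints, so the target is unlikely to arrive at one that is hard to reach equally fast.

Let $\pi_\ell(x,y)$ be the largest probability, over all policies, of visiting $y$ within $\ell$ moves from $x$. *Retracing with budget $L$* proceeds in phases, with $\ell_1=L$.

At the start of phase $j$, the problem solver is at a state $u_{j-1}$ and the target is at a state $u_j$. The problem solver ignores the target and follows a policy attaining $\pi_{\ell_j}(u_{j-1},u_j)$. The phase *succeeds* at the end of the round in which the problem solver reaches $u_j$, or immediately if $u_{j-1}=u_j$. If this does not happen within $\ell_j$ rounds, the phase fails and retracing stops.

Let $\tau_j$ be the number of rounds in phase $j$. The next budget $\ell_{j+1}$ is the number of moves that the target made in this phase. Hence $\tau_{j+1}\le\ell_{j+1}\le\tau_j$.

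**Lemma 1** *Suppose that phases $1,\dots,k$ are played and $\tau_k\ge\theta\ge1$. Then these phases last at most $L/\varepsilon+1$ rounds in total, and*
$$k\le\log_v(L/\theta)+\lceil1/\varepsilon\rceil+1 .$$

**Proof** Put $S_j=\tau_j+\dots+\tau_k$. For $j<k$, the sum $S_{j+1}$ is at most the number of target moves in phases $j,\dots,k-1$. These phases consist of at most $S_j-1$ consecutive rounds, so (2) gives
$$S_{j+1}-1\le (S_j-1)/v. \tag{3}$$
Taking $j=1$ and using $S_2=S_1-\tau_1$, we get $\varepsilon(S_1-1)\le\tau_1\le L$. This inequality also holds when $k=1$, and it proves the first claim.

The second claim is immediate if $k\le\lceil1/\varepsilon\rceil$, since $L\ge\theta$. Otherwise let $j=k-\lceil1/\varepsilon\rceil$. Every phase up to $k$ lasts at least $\theta$ rounds, so $S_j-1\ge\theta/\varepsilon$. By (3), $S_j-1\le v^{-(j-1)}L/\varepsilon$. Thus $j\le1+\log_v(L/\theta)$. □

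**Lemma 2** *Given that phases $1,\dots,j$ succeed, phase $j+1$ succeeds with probability at least $1/(4V(L))$.*

**Proof** Write $N=V(L)$. Condition on the history before phase $j$ and on the problem solver's entire path in phase $j$. These determine whether phases $1,\dots,j$ succeed. The path is generated from the problem solver's own randomness, without reference to the target. Under this conditioning, the outcomes of the target's actions therefore still follow $P$. In particular, the target visits a state $z$ within its first $\ell$ moves of the phase with probability at most $\pi_\ell(u_j,z)$.

For $z\ne u_j$ with $d(u_j,z)\le L$, let $\ell(z)$ be the largest $\ell\in\{0,\dots,L\}$ such that $\pi_\ell(u_j,z)<1/(2N)$. Suppose that
$$\pi_{\ell_{j+1}}(u_j,u_{j+1})<1/(2N).$$
Then the target has visited $z=u_{j+1}$ within $\ell(z)$ moves. For each $z$ this has probability below $1/(2N)$, and there are at most $N$ choices of $z$. So with probability at least $1/2$, phase $j+1$ starts with a success probability of at least $1/(2N)$. □

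**Lemma 3** *Let $r\ge\theta\ge1$, and let the agents be at states with $h^\star(x,y)\le r$. There is a strategy that lasts at most $2r/\varepsilon+1$ rounds and, with probability at least*
$$\tfrac12\,\bigl(4V(2r)\bigr)^{-\log_v(6r/\theta)-3},$$
*ends with the agents at states $x',y'$ such that $d(x',y')<\theta$.*

**Proof** Retrace with budget $\lfloor2r\rfloor$ for at most
$$k=\lfloor\log_v(2r/\theta)\rfloor+\lceil1/\varepsilon\rceil+2$$
phases. The bound on the duration is Lemma 1, applied with threshold $1$ to the phases of positive length.

The first phase succeeds with probability at least $1/2$ by Markov's inequality. By Lemma 2, all $k$ phases succeed with probability at least $\frac12(4V(2r))^{-(k-1)}$. In that event Lemma 1 forces $\tau_k<\theta$. The problem solver is then at $u_k$, and the target has made fewer than $\theta$ moves from $u_k$.

Finally, $1/\varepsilon=1+1/(v-1)\le1+1/\ln v$, so $k-1\le\log_v(6r/\theta)+3$. □

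**Theorem 1** *Every stochastic state space with $n$ states and diameter $D$ satisfies*
$$\mathcal T\le\frac{6D}{\varepsilon}\,(4n)^{\log_v(6D)+3}.$$

**Proof** Repeat the strategy of Lemma 3 with $r=D$ and $\theta=1$ until it succeeds. Each attempt lasts at most $3D/\varepsilon$ rounds, success means capture, and $V(2D)\le n$. □

The bound depends on the transition probabilities only through $D$.

### 3.2 The stochastic MTS algorithm

Suppose that $v=K/K'$ for integers $K>K'\ge1$, so that the free rounds have period $K$. A round has two *turns*, one for each agent. A *configuration* is a triple $\sigma=(x,y,i)$, where $i$ counts turns modulo $2K$. The algorithm of Figure 1 keeps an estimate $h(\sigma)$ for each configuration, fixed at $0$ when $x=y$. It consults transition probabilities only at the two current states.

> 1. Initialize $h(\sigma)\leftarrow h_0(\sigma)$ for every configuration.
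> 2. Until $x=y$, repeat the following for the current $\sigma=(x,y,i)$.
>
>    (a) On the problem solver's turn, set
>    $$h(\sigma)\leftarrow1+\min_{a\in A(x)}\sum_{x'}P(x'\mid x,a)\,h(x',y,i+1)$$
>    and execute a minimizing action.
>
>    (b) On the target's turn in a free round, set
>    $$h(\sigma)\leftarrow\max\Bigl\{h(x,y,i+1),\ \max_{a\in A(y)}\sum_{y'}P(y'\mid y,a)\,h(x,y',i+1)\Bigr\}.$$
>    On a forced skip, set $h(\sigma)\leftarrow h(x,y,i+1)$.
>
>    (c) Observe the new positions and advance $i$.

**Figure 1.** The stochastic MTS algorithm

As in [14], an update is allowed to lower an estimate.

### 3.3 Completeness proof

Let $(Fh)(\sigma)$ denote the right-hand side of the update at $\sigma$, with value $0$ when $x=y$. The operator $F$ is monotone and continuous. By backward induction, the target can force an expected number $(F^m0)(\sigma)$ of problem solver's moves within $m$ turns. Hence $F^m0\le\mathcal T$ on the problem solver's turns, and by step (b) on the target's turns as well. By Theorem 1, the increasing sequence $F^m0$ has a finite limit $G$, with
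$$FG=G,\qquad 0\le G\le\mathcal T .$$

Adapting the notion of [14], we call $h$ *$e$-admissible* if $0\le h\le G+e$, where $e\ge0$. Every nonnegative $h_0$ is $e$-admissible for $e=\max h_0$.

**Lemma 4** *The updates preserve $e$-admissibility.*

**Proof** If $0\le h\le G+e$, then $0\le Fh\le FG+e=G+e$. □

Let $\sigma_t$ and $h_t$ be the configuration and the estimates after $t$ turns. We use the potential of [14],
$$H_t=\sum_\sigma h_t(\sigma)-h_t(\sigma_t).$$

**Lemma 5** *Before capture, the conditional expectation of $H_{t+1}-H_t$ is $1$ on the problem solver's turns and is nonnegative on the target's turns.*

**Proof** Only the estimate at $\sigma_t$ changes, and $\sigma_{t+1}\ne\sigma_t$ because $i$ advances. Therefore
$$H_{t+1}-H_t=(Fh_t)(\sigma_t)-h_t(\sigma_{t+1}).$$
The problem solver executes an action attaining the minimum in (a). The target's choice is one of those over which (b) maximizes. □

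**Theorem 2** *Let $v=K/K'$ and let $h_0$ be $e$-admissible. Stochastic MTS catches every target with probability one, in at most $2Kn^2(\mathcal T+e)$ expected moves.*

**Proof** Stop the process at capture. By Lemma 5, the expected number of problem solver's moves in the first $t$ turns is at most $\mathbb E H_t-H_0$. There are $2Kn^2$ configurations, so Lemma 4 bounds this difference by $2Kn^2(\mathcal T+e)$. Let $t\to\infty$. □

## 4 POLYNOMIAL CAPTURE TIME WITH INVERTIBLE MOVES

In this section the space is invertible with slip $\rho<1/2$, and $b=1/(1-2\rho)$. Retracing pays for every factor by which it reduces the distance. We show that invertibility lets the problem solver cover all but a logarithmic distance without relying on rare events.

### 4.1 Bounding the target's luck

An action that follows a shortest path with probability at least $1-\rho$ reduces the graph distance by at least $1/b$ in expectation. Hence
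$$h^\star(x,y)\le b\,d(x,y).$$
By (1), a single move of either agent changes $h^\star(x,y)$ by at most $b$.

A target that makes $t$ moves could thus end up as far as $bt$ from its start, as measured by $h^\star$. The next lemma reduces the leading coefficient to one in expectation.

**Lemma 6** *If the target starts at $y$, makes at most $t$ moves, and ends at $Y$, then*
$$\mathbb E\,h^\star(y,Y)\le t+b\sqrt{2t\ln V(t)}.$$

**Proof** Let $y_0=y,y_1,\dots$ be its successive positions. For each $z$ with $d(y,z)\le t$, define
$$\eta_i^z=\mathbb E\bigl[h^\star(y_i,z)\mid\text{the past and the }i\text{-th action}\bigr]-h^\star(y_i,z),$$
and put $\eta_i^z=0$ if there is no $i$-th move. These are martingale differences, each conditionally confined to an interval of length $2b$. By Hoeffding's lemma [9], for $\lambda>0$,
$$\mathbb E\exp\Bigl(\lambda\sum_{i\le t}\eta_i^z\Bigr)\le\exp(\lambda^2b^2t/2).$$
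Summing over $z$ and applying Jensen's inequality gives
$$\mathbb E\max_z\sum_{i\le t}\eta_i^z\le\inf_{\lambda>0}\Bigl(\frac{\ln V(t)}{\lambda}+\frac{\lambda b^2t}{2}\Bigr)=b\sqrt{2t\ln V(t)}.$$

By (1), every move satisfies $h^\star(y_{i-1},z)-h^\star(y_i,z)\le1+\eta_i^z$, simultaneously for all $z$. Sum over the moves and take $z=Y$. This gives $h^\star(y,Y)\le t+\max_z\sum_i\eta_i^z$. □

Put $\kappa=\varepsilon^2/(32b^2)$, and let $\Lambda\ge1$ be any number such that
$$\ln V(s)\le\Lambda+\kappa s\qquad\text{for all }s\ge0. \tag{4}$$
The choice $\Lambda=\max\{1,\ln n\}$ is always valid. Set $r=12b^2\Lambda/\varepsilon^2$.

**Lemma 7** *From states $x,y$, the problem solver can bring the $h^\star$-distance between the agents to at most $r$ within $4h^\star(x,y)/\varepsilon$ expected rounds.*

**Proof** While the current distance $h$ exceeds $r$, the problem solver walks to the target's current state by an optimal policy, ignoring the target on the way. The duration $\tau$ of this walk has mean $h$. Let $h'$ be the distance at its end.

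Condition on the problem solver's path, as in Lemma 2. The target makes at most $\min\{\tau,\tau/v+1\}$ moves. By Lemma 6 and (4), the conditional mean of $h'$ is at most
$$(1-\varepsilon)\tau+1+b\sqrt{2\tau\Lambda}+b\tau\sqrt{2\kappa}.$$
Here $b\sqrt{2\kappa}=\varepsilon/4$ and $b\sqrt{2\tau\Lambda}\le\varepsilon\tau/4+2b^2\Lambda/\varepsilon$. Since $h>r$,
$$\mathbb E h'\le(1-\varepsilon/2)h+3b^2\Lambda/\varepsilon\le h-(\varepsilon/4)\,\mathbb E\tau .$$
So the distance plus $\varepsilon/4$ times the elapsed time, observed at the ends of the walks, is a nonnegative supermartingale until the distance is at most $r$. The claim follows by optional stopping and monotone convergence. □

### 4.2 Proof of the capture bound

**Theorem 3** *There is an absolute constant $C$ with the following property. In an invertible space with slip $\rho<1/2$ that satisfies (4), the problem solver can catch every target from states $x,y$ in an expected number of rounds at most*
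$$\frac{4b\,d(x,y)}{\varepsilon}+\exp\Bigl(\frac{C\Lambda}{\varepsilon}\ln\frac{2b}{\varepsilon}\Bigr).$$

**Proof** The problem solver repeats three steps.

1. Approach to $h^\star$-distance at most $r$, by Lemma 7.
2. Use the strategy of Lemma 3 with $\theta=\Lambda$.
3. For $\lceil(\Lambda+1)/\varepsilon\rceil$ rounds, take an action that follows a shortest path toward the target with probability at least $1-\rho$.

By (4), $V(2r)\le\exp(2\Lambda)$. Also $6r/\theta=72b^2/\varepsilon^2$ and $\ln v\ge\varepsilon$. Hence step 2 ends at graph distance below $\Lambda$ with probability at least
$$\exp\bigl(-O(\Lambda\varepsilon^{-1}\ln(2b/\varepsilon))\bigr). \tag{5}$$
Step 3 contains more than $\Lambda$ forced skips by (2). If step 2 has succeeded and no action of the problem solver fails in step 3, the target is therefore caught. No action fails with probability at least $2^{-\lceil(\Lambda+1)/\varepsilon\rceil}$. So each repetition has a capture probability of the form (5), whatever the past.

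The first approach takes at most $4b\,d(x,y)/\varepsilon$ expected rounds. Steps 2 and 3 together last at most $3r/\varepsilon$ rounds, and they leave an $h^\star$-distance of at most $7br/\varepsilon$. Together with the next approach, they cost at most $31br/\varepsilon^2$ expected rounds. Dividing this by (5) gives the second term. □

**Corollary 1** *Invertible spaces with slip $\rho<1/2$ satisfy $\mathcal T\le n^{O(\varepsilon^{-1}\ln(2b/\varepsilon))}$. If the graph is a subgraph of the planar square grid, then $4b\,d(x,y)/\varepsilon+\exp(O(\varepsilon^{-1}\ln^2(2b/\varepsilon)))$ expected rounds suffice.*

**Proof** For the first claim take $\Lambda=\max\{1,\ln n\}$. In a grid, $V(s)\le(2s+1)^2$, so (4) holds with $\Lambda=2\ln(4/\kappa)$. □

## 5 MATCHING LOWER BOUNDS

The results of this section hold for every problem solver, even one that knows the space, has unlimited computation, and is allowed to skip its own moves.

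### 5.1 Spaces with one-way moves

Retracing needs one lucky event at each of about $\log_v D$ scales. We construct a space in which all these events are necessary. Recording their outcomes in the state would take too many states. Instead, the space lets the target compress the record while preserving any disagreement between the two agents.

Fix $0<\rho\le1/2$ and integers $\beta,k\ge1$. Put $m=2^\beta$ and $z=\lceil2/\varepsilon\rceil$, and define
$$s_{k+1}=-z,\qquad s_k=z+\beta,\qquad s_j=\lceil v(s_{j+1}+1)\rceil+\beta\quad(0\le j<k).$$

The states form a ring of layers, and every action advances by one layer. The ring consists of $\lceil2v\rceil$ identical blocks of $B=s_0+z$ layers, so its length is $R=\lceil2v\rceil B$. Within a block, the layers have decreasing coordinates $s_0,s_0-1,\dots,-z+1$. Coordinate $-z$ is the first layer of the next block.

For $0\le j\le k$, *stage* $j$ leads from coordinate $s_j$ to coordinate $s_{j+1}$, as follows.

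* The states at $s_j$ are the *colors* $c\in\mathbb Z_{2m+1}$.
* Each color is the root of its own binary tree of depth $\beta$. An internal node has one action for each child. The action reaches that child with probability $1-\rho$ and the other child with probability $\rho$.
* The leaves are labeled $(c,g)$ with $g\in\{1,\dots,m\}$. Each leaf begins its own deterministic path, called *lane* $(c,g)$, which ends at coordinate $s_{j+1}+1$.
* At the end of lane $(c,g)$, two deterministic actions lead to the colors $c$ and $c+g$.

Distinct lanes have distinct exit sets $\{c,c+g\}$. Indeed, a coincidence would require $g+g'\equiv0\pmod{2m+1}$ with $1\le g,g'\le m$.

**Lemma 8** *This space has slip $\rho$. Its number of states and its diameter are both at most $5m^2R$, and $R\le3v^{k+1}(2\beta+8)/\varepsilon$.*

**Proof** The slip is clear from the construction. Each layer has at most $m(2m+1)$ states.

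In any stage, an agent obtains a desired $g$ with probability $(1-\rho)^\beta\ge1/m$, and it can always keep its color. Any change of color is a sum of at most two values of $g$. An agent can thus acquire any color in at most $2m$ expected stages. It can then reach a given state in that color's tree or lanes in at most $m$ expected attempts, one per lap. Including the partial laps, $D\le(3m+2)R$.

Since $v\varepsilon=v-1$, the recursion gives
$$s_j+(\beta+2)/\varepsilon\le v\bigl(s_{j+1}+(\beta+2)/\varepsilon\bigr)\qquad(j<k).$$
Also $z\le3/\varepsilon$ and $s_k\le(\beta+3)/\varepsilon$. Hence $B\le v^k(2\beta+8)/\varepsilon$, and the bound on $R$ follows. □

The target crosses one block per *episode*. Let $q$ be its coordinate. Let $p$ be the problem solver's coordinate, extended along the unrolled ring so that each move decreases it by one. An episode starts at the beginning of a round, with
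$$q=s_0,\qquad vs_0\le p<s_0+R, \tag{6}$$
and it ends when $q=-z$. The target follows two rules.

* It moves in a free round if and only if $q>p/v$.
* On leaving a lane of stage $j<k$, it checks which lane of that stage the problem solver entered in this episode. If the lanes differ, it chooses a color outside the exit set of the problem solver's lane.

Its other choices are arbitrary. The second rule is well defined: the target leaves the lane only when $p<v(s_{j+1}+1)\le s_j-\beta$, so the problem solver has already passed through the tree of stage $j$.

**Lemma 9** *An episode that starts in (6) contains a capture with probability at most $(1-\rho)^{\beta(k+1)}$. If it ends without capture, (6) holds for the next block.*

**Proof** Put $\Delta=q-p/v$, so that initially $\Delta\le0$. At any moment, consider the last round boundary at which $\Delta\le0$, and let $\ell$ be the number of complete rounds since then. The target has used all free rounds among them, so it has moved more than $\ell/v-1$ times. The problem solver has moved at most $\ell+1$ times. Thus $\Delta<2$ throughout. The first rule also gives $\Delta>-1$ from the target's first move onward.

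Together with (6) and $R\ge2vB$, these inequalities imply $|p-q|<R$. So the agents share a layer only when $p=q$. In that case $\varepsilon q=\Delta<2$, whence $q<z$. The target has then already moved, so $\Delta>-1$ and $q>-z$. It follows that a capture can occur only in a lane of stage $k$. It also follows that the problem solver reaches each branching layer of the block after the target has left it.

If the agents use different lanes in some stage $j<k$, the second rule gives them different colors, and hence different lanes, in the next stage. A capture therefore requires equal lanes in all $k+1$ stages. The problem solver must reproduce all $\beta(k+1)$ binary outcomes of the target. Each is reproduced with conditional probability at most $1-\rho$, which proves the first claim.

At the end of the episode, $-1<\Delta<2$ and $\varepsilon z\ge2$ give $-v(z+2)<p<-z$. In the coordinates of the next block, we may represent the problem solver's position by $p+B+R$. This number is less than $s_0+R$, and it is at least $2vB-v(z+2)\ge vs_0$. □

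**Theorem 4** *Let $0<\rho\le1/2$, let $n$ exceed an absolute constant, and suppose $\max\{v,1/\varepsilon\}\le n^{1/8}$. There is a space with slip $\rho$, at most $n$ states, at most two actions per state and diameter at most $n$, such that*
$$\mathcal T\ge n^{(\rho/20)\log_v n}.$$

**Proof** Take $\beta=\lceil\frac15\log_2n\rceil$ and $k=\lfloor\frac14\log_vn\rfloor$. Then $5m^2R=O(n^{9/10}\log n)$, so Lemma 8 gives the bounds on size and diameter. Start the agents in (6). By Lemma 9, the expected number of rounds until capture is at least
$$(1-\rho)^{-\beta(k+1)}\ge\exp(\rho\beta(k+1))\ge n^{(\rho/20)\log_vn}.\qquad\square$$

### 5.2 Invertible spaces

The second construction looks locally like a tree. The target does not mind which branch it takes away from its pursuer, so slips cost time only to the problem solver. As the problem solver gets closer, the target moves to regions where junctions are more frequent.

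Fix $0<\rho<1/2$. Let $\varepsilon$ be sufficiently small in terms of $\rho$, and let $n\ge\varepsilon^{-4}$. Put
$$w=\lfloor(\ln n)/200\rfloor\ge1,\qquad M=\lfloor\rho w/(12\varepsilon)\rfloor .$$
By the theorem of Erdős and Sachs [7], for every $g\ge3$ there is a 6-regular graph of girth at least $g$ with at most $5^g$ vertices. Let $\Gamma$ be such a graph for $g=50w$. Orient it along Euler tours, so that every in-degree and out-degree is three.

The space has a *junction* $(u,\ell)$ for each vertex $u$ of $\Gamma$ and each *level* $\ell\in\{1,\dots,2M+1\}$. For each arc from $u$ to $u'$ and each $\ell\le2M$, join $(u,\ell)$ to $(u',\ell+1)$ by an undirected path of length $\lceil\ell/(2w)\rceil$, called a *corridor*.

Inside corridors, moves in both directions are deterministic. At a junction there is one action for each ordered pair of distinct neighbors, leading to them with probabilities $1-\rho$ and $\rho$. This space is invertible with slip $\rho$, and its number of states is at most
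$$5^{50w}(2M+1)(1+3M/w)\le n^{0.41}\,w\,\varepsilon^{-2}\le n .$$
The target starts at a junction of level $2M$, and we keep only its connected component. The problem solver starts at a junction of level $1$ in this component, at distance at least $M$.

**Lemma 10** *Let $o$ be a junction of level $2w\lambda$, where $\lambda\ge100$ is real. The states within distance $16w\lambda$ of $o$ induce a tree, and each corridor meeting this tree has length between $0.8\lambda$ and $1.25\lambda$.*

**Proof** The first $40w$ corridors of any path from $o$ have lengths in $[\lambda-20,\lambda+21]\subset[0.8\lambda,1.25\lambda]$. Thus the ball lies within $20w+1$ corridors of $o$. If it contained a cycle, there would be a cycle of at most $40w+3$ corridors. But every cycle projects to a closed non-backtracking walk in $\Gamma$, and so it has at least $50w$ corridors. □

The target uses every free round. It maintains a counter $\delta_i$, which will be a lower bound on its distance from the problem solver, starting with $\delta_{-1}=\delta_0=M$.

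In *epoch* $i\ge0$, the target runs through two corridors from level $2\delta_{i-1}$ to level $2\delta_i$, going up twice, up and then down, or down twice. At a junction, it fixes a shortest path to the problem solver. Of the three corridors in the required direction, it selects two that avoid the first edge of this path, and it uses an action whose outcomes lie along these two.

Let $d_i$ be the graph distance between the agents at the start of epoch $i$, and let $f_i$ be the number of forced skips in the epoch. Put $\xi_i=1$ if $d_{i+1}>\delta_i-f_i$, and $\xi_i=0$ otherwise. The counter is updated by
$$\delta_{i+1}=\min\{M,\ \delta_i-f_i+\xi_i\}. \tag{7}$$
Let $I$ be the first index with $\delta_I\le100w$.

**Lemma 11** *For $i<I$, epoch $i$ lasts at most $3\delta_{i-1}/w$ rounds and contains no capture. Moreover, $f_i\le1$, $d_{i+1}\ge\delta_{i+1}$, and $\xi_i=1$ with probability at least $\rho$ given the history before the epoch.*

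**Proof** By induction, $d_i\ge\delta_i$ and $|\delta_i-\delta_{i-1}|\le1$. Put $\lambda=\delta_{i-1}/w\ge100$. By Lemma 10, the target makes between $1.6\lambda$ and $2.5\lambda$ moves. By (2), the epoch lasts at most $3\lambda\le\rho/(4\varepsilon)$ rounds, and so $f_i\le1$. During the epoch the distance changes by at most $6\lambda$.

If $d_i>\delta_i+6\lambda$, the distance stays above $\delta_i$. Then $\xi_i=1$ and all claims hold.

Otherwise, throughout the epoch, every shortest path between the agents lies within distance $w\lambda+1+14.5\lambda\le16w\lambda$ of the target's starting junction. Distances are therefore those of the tree in Lemma 10. In a tree, neither agent can get past the other without a capture. So each move of the target increases the distance by one. The distance never falls below $d_i-2>0$, and no capture occurs.

Call a turn of the problem solver *wasted* if it does not decrease the distance. If $W$ turns are wasted, then $d_{i+1}\ge d_i-f_i+W$. This proves $d_{i+1}\ge\delta_{i+1}$, and it shows that $W\ge1$ implies $\xi_i=1$.

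A problem solver that wastes no turn keeps its direction along its corridor. It must then act at a junction within $1.25\lambda$ rounds, before the epoch ends. Only one neighbor of that junction is closer to the target, so this turn is wasted with probability at least $\rho$. □

**Theorem 5** *There is an absolute constant $c>0$ with the following property. For each $\rho\in(0,1/2)$, all sufficiently small $\varepsilon$ and all $n\ge\varepsilon^{-4}$, there is an invertible space with slip $\rho$, at most $n$ states and degree at most six, such that*
$$\mathcal T\ge n^{c\rho\,\varepsilon^{-1}\ln(1/\varepsilon)}.$$

**Proof** By Lemma 11, the target survives the first $I$ epochs. Suppose that $I$ is finite. Let $i_0<I$ be the last index with $\delta_{i_0}=M$, and put $N=I-i_0$. We show that these $N$ epochs form a long interval in which $\xi_i=1$ is unusually rare.

The minimum in (7) is inactive in this interval. Each epoch lasts at most $\rho/(4\varepsilon)$ rounds, so (2) gives
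$$\sum_{i=i_0}^{I-1}\xi_i=\sum_{i=i_0}^{I-1}f_i-(M-100w)\le\rho N/4. \tag{8}$$

Next, let $j$ be an integer with $100w\le j\le M/2$. Consider the epochs from the last visit of the counter to $2j$ before $I$ until its next visit to $j$. They contain at least $j$ forced skips, and hence more than $(j-1)/\varepsilon$ rounds. Each lasts at most $3(2j+1)/w$ rounds, so there are at least $w/(7\varepsilon)$ of them. For $j=100w,200w,400w,\dots$ these stretches are disjoint. Therefore
$$N\ge N_0:=\frac{w}{7\varepsilon}\Bigl\lfloor\log_2\frac{M}{100w}\Bigr\rfloor=\Omega\bigl(\varepsilon^{-1}\ln(1/\varepsilon)\ln n\bigr),$$
with an absolute implied constant once $\varepsilon$ is small in terms of $\rho$.

Extend the sequence by $\xi_i=1$ for $i\ge I$. By Lemma 11, the sum of $\xi_i$ over any fixed interval of length $N$ stochastically dominates a binomial variable with parameters $N$ and $\rho$. By Chernoff's bound, this sum is at most $\rho N/4$ with probability at most $\exp(-\rho N/4)$. Using (8) and summing over $i_0$ and $N$, we obtain
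$$\Pr(I\le t)\le t\sum_{N\ge N_0}\exp(-\rho N/4)\le\frac{5t}{\rho}\exp(-\rho N_0/4).$$
Thus the target survives $\lfloor(\rho/10)\exp(\rho N_0/4)\rfloor$ epochs with probability at least $1/2$. For small $\varepsilon$, the prefactor is absorbed by decreasing $c$. □

## 6 RELATED WORK

**Moving-Target Search** The problem and the skip model are due to Ishida and Korf [10]. Lemmas 4 and 5 are stochastic versions of the two completeness lemmas of Shimbo and Ishida [14]. The algorithm of Figure 1 combines the expected-value updates of Barto *et al.* [2] with the worst-case updates of minimax real-time search [12], and we regard this combination as standard. In the deterministic theory, the estimates are bounded in terms of the distance to a stationary goal. With noise they are bounded in terms of the capture time itself, and determining its size is the contribution of this paper.

**Pursuit with random moves** Meeting times of uncontrolled reversible chains are studied by Aldous [1] and, under an adversarial schedule, by Coppersmith *et al.* [6]. Kehagias and Prałat [11] consider controlled pursuers and a randomly walking target. Closest to our model is the game of Harris *et al.* [8], in which both players mix deliberate and random moves on infinite grids and trees. The asymmetry between pursuit and escape on trees, which Section 5.2 exploits, is already present there. We know of no earlier worst-case bounds of the kind in Theorems 1, 3, 4 and 5.

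**Proof techniques** Lemma 6 is a controlled analogue of the $\sqrt{t\log V(t)}$ displacement estimate that follows from the Varopoulos–Carne bound [4]. Its proof uses the usual maximal inequality for sub-Gaussian variables. The exit sets of Section 5.1 borrow the idea of color reduction from distributed computing, due to Cole and Vishkin [5] and, in the form of set systems, to Linial [13].

## 7 CONCLUSION

When skips are evenly spaced, an arbitrarily small speed advantage guarantees capture in every finite, strongly connected stochastic state space. Its efficiency depends on whether moves can be undone. (1) For fixed $\varepsilon$ and diameter at most $n$, the worst-case capture time is $n^{\Theta(\log n)}$. (2) For invertible spaces with fixed slip $\rho\in(0,1/2)$, it is polynomial, with a degree of order $\varepsilon^{-1}\log\varepsilon^{-1}$ for small $\varepsilon$. (3) For a known periodic schedule, look-ahead of depth one suffices to achieve these bounds up to a polynomial factor, also from polynomially bounded inadmissible estimates.

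The constants in the exponents remain undetermined, as does their exact dependence on $\rho$. The construction of Theorem 5 places noise only at junctions, and we do not know whether the same exponent is needed when every move slips to a uniformly random neighbor with the same probability.
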